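# Dynamic Repositioning in Queueing Models of Rental Networks: How Much Structure Survives?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rental network with $N$ indivisible vehicles, $n$ locations, Poisson requests, and discounted costs. Rentals and repositioning are instantaneous, and a lost sale costs at least as much as moving a vehicle. For divisible inventory, Benjaafar, Jiang, Li, and Li (2022) derive a convex value function, a connected no-repositioning region, and a local test for membership in that region. They suggest that queueing models may behave similarly. We determine how far this is true. First, with at most three locations, the queueing solution is exactly the divisible solution restricted to integer states. For every $n\ge4$ and $N\ge2$, convexity can fail. Second, for $n\ge3$, the region is connected by moves of at most $\min\{N,n-2\}$ vehicles, and moves of that size suffice for the membership test. Neither bound can be lowered. Third, every nonempty family of ways to place a given number of vehicles at distinct locations is a no-repositioning region, once exponentially many auxiliary locations with fixed inventories are added. The counterexamples persist for sufficiently short exponential rentals, at states with no ongoing rental.

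**Keywords:** rental networks • inventory repositioning • closed queueing networks • optimal policies • discrete convexity

## 1. Introduction

We consider a service that rents a fixed fleet of vehicles for one-way and round trips. A customer who finds her location empty is lost. The operator may pay to move vehicles between requests and must weigh this expense against future lost sales.

Benjaafar et al. (2022), henceforth BJLL, analyze this trade-off with periodic review and divisible inventory. Their description of the optimal policy rests on three properties. The value function is convex. The states in which the operator should do nothing form a connected region. A state belongs to this region whenever no small adjustment is profitable.

Much of the vehicle sharing literature instead uses closed queueing networks, in which vehicles are indivisible. In their Section 2, BJLL suggest, without proof, that optimal repositioning in such a model may have similar features.

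We settle this question for the three properties above in the queueing model with zero travel times. Apart from integrality, that model is a special case of theirs. We impose their cost assumption, which here says that a lost sale costs at least as much as moving a vehicle. Our contributions are as follows.

- **Convexity.** For $n\le3$, the divisible value function is the piecewise-linear interpolation of the queueing value function (Theorem 1). For every $n\ge4$ and $N\ge2$, the queueing value function can be nonconvex along a transfer between two locations (Theorem 2).
- **A sharp replacement for connectedness and the local test.** For $n\ge3$, both hold with moves of at most $\min\{N,n-2\}$ vehicles (Theorem 3). Both can fail with any smaller number (Theorem 4).
- **Arbitrary regions.** Every nonempty family of equal-size sets of occupied locations is exactly the no-repositioning region of an enlarged network, with fixed inventories at the added locations (Theorem 5).

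Thus each of the three properties holds in all networks of a given size if and only if $n\le3$ or $N=1$. The failure comes from economies of scale that arise although all costs are linear. It can be profitable to move many vehicles together and unprofitable to move any smaller number.

Section 2 discusses earlier work, and Section 3 gives the model. Sections 4 and 5 treat the value function and the optimal policy. Section 6 constructs arbitrary regions, Section 7 allows positive rental durations, and Section 8 concludes. Complete proofs appear in the Electronic Companion.

### 1.1. Notation

We write $e_i$ for the $i$th unit vector, $e_S=\sum_{i\in S}e_i$, and $\mathbb 1\{\cdot\}$ for an indicator. Let
$$\Delta=\Big\{x\in\mathbb R^n_+:\sum_i x_i=N\Big\},\qquad \mathcal X=\Delta\cap\mathbb Z^n .$$
The *size* of the move from $x$ to $y$ is $\frac12\|y-x\|_1$, the number of vehicles it relocates. A subset of $\mathcal X$ is *$r$-connected* if any two of its states are joined, within the subset, by a sequence of moves of size at most $r$.

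## 2. Literature Review

The closest work is BJLL. He et al. (2020) obtain a related convex reformulation for one-period rentals, and Jiang et al. (2025) study base-stock repositioning and learning. These papers treat inventory as divisible. Threshold structure for two locations is studied by Song (2005) and Li and Tao (2010).

Closed queueing models of vehicle sharing appear in George and Xia (2011), Waserhole and Jost (2016), Braverman et al. (2019), Banerjee et al. (2022), and Elmachtoub and Shi (2026). Zero travel times are a common base case in this literature. Its emphasis is on static policies, approximation guarantees, and large-system limits. We know of no earlier determination of which of the BJLL properties hold for the exact dynamic optimum in a general queueing network.

Propagating discrete convexity through value iteration is a classical method in queueing control (Hajek 1984, Weber and Stidham 1987). The relevant class here is that of M-convex functions (Murota 2003, Chen and Li 2021). It is known to be closed under addition on two-dimensional domains but not in general. Theorem 1 is an instance of this phenomenon, although we prove it directly. Failure of closure under addition only obstructs a method of proof. Our constructions show that the conclusions themselves fail in rental networks, and Theorem 3 identifies what remains true.

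Proposition 1 adapts the lazy-server argument of Manasse et al. (1990). Ehrgott and Klamroth (1997) find an analogous loss of connectedness when multiobjective linear programs are replaced by combinatorial ones. Theorem 5 is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio (1986) for optimal growth, but its construction is different.

## 3. Problem Formulation

There are $n\ge2$ locations and $N\ge1$ vehicles. Requests for trips from $i$ to $j$ arrive as independent Poisson processes with rates $\lambda_{ij}\ge0$, where $i=j$ denotes a round trip. Let $\lambda_i=\sum_j\lambda_{ij}$ and $\Lambda=\sum_i\lambda_i>0$.

If location $i$ has a vehicle, a request there is served and the vehicle reaches $j$ at once. Otherwise the request is lost at cost $\beta_i$. The state after the request is
$$T_{ij}y=y+\min\{y_i,1\}(e_j-e_i).$$

The operator may reposition instantaneously at time zero and after every request. Moving a vehicle from $i$ to $j\ne i$ costs $c_{ij}>0$. These costs satisfy the triangle inequality, with $c_{ii}=0$. Let $C(y-x)$ be the minimum cost of a flow that changes $x$ into $y$.

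Costs are discounted at rate $\alpha>0$. The optimality equations are
$$v(x)=\min_{y\in\mathcal X}\{C(y-x)+u(y)\},\tag{1}$$
$$u(y)=\frac1{\alpha+\Lambda}\sum_{i,j}\lambda_{ij}\big[\beta_i(1-y_i)^++v(T_{ij}y)\big].\tag{2}$$
They define a contraction with modulus $\rho=\Lambda/(\alpha+\Lambda)$ and so have a unique solution.

A minimizer in (1) is an *optimal target* for $x$. The move from $x$ to $y$ is *improving* if $C(y-x)+u(y)<u(x)$. The *no-repositioning set* consists of the states without an improving move:
$$\Omega=\{x\in\mathcal X:u(x)=v(x)\}.$$

**Assumption 1.** *For every $i$, $\beta_i\ge c_{\max}:=\max_{j,l}c_{jl}$.*

Replacing $\mathcal X$ by $\Delta$ gives the *divisible model*, whose solution we denote by $\bar u,\bar v,\bar\Omega$. This is the stationary model of BJLL with one-period rentals, discount factor $\rho$, and penalties $\rho\beta_i$. With probability $\lambda_{ij}/\Lambda$, demand is $e_i$ and all rentals return to $j$. Their Assumption 1 holds automatically, and their Assumption 2 is our Assumption 1. Any difference between the two models is therefore due to indivisibility alone.

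## 4. Convexity of $v(x)$

For $n\le3$, the hyperplanes $x_i\in\mathbb Z$ cut $\Delta$ into segments or triangles with integer vertices. We call these pieces and their faces *cells*.

**Theorem 1.** *Suppose Assumption 1 holds and $n\le3$. Then $\bar u$ and $\bar v$ are convex, are affine on every cell, and agree with $u$ and $v$ on $\mathcal X$. The set $\bar\Omega$ is the union of the cells whose vertices all belong to $\Omega$.*

The proof shows that both steps of value iteration preserve convex functions that are affine on cells. The number of locations matters because, with three locations, every line through an integer state in a transfer direction $e_j-e_i$ is a grid line.

With one more location, even convexity along a transfer direction is lost.

**Theorem 2.** *Let $n\ge4$, $N\ge2$, $\alpha>0$, and $\beta\ge3$. There is a network with symmetric costs and $\beta_i\equiv\beta$ that satisfies Assumption 1 and has a state $x$ with*
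$$v(x+e_1-e_4)+v(x-e_1+e_4)<2v(x).$$
*In particular, $v$ has no convex extension to $\Delta$.*

## 5. The Optimal Repositioning Policy

We begin with two properties that hold for every network size. The second is the discrete form of the BJLL result that repositioning stops at the boundary of the region.

**Proposition 1.** *Suppose Assumption 1 holds.*

*a. Every optimal target $y$ for $x$ lies in $\Omega$ and satisfies $y_j\le\max\{x_j,1\}$ for all $j$. In particular, $\Omega$ contains every state with no empty location.*

*b. If $x\notin\Omega$, some optimal target for $x$ is one vehicle move away from a state outside $\Omega$.*

The next two theorems are our main result. Define
$$r(n,N)=\max\{1,\min\{N,n-2\}\}.$$

**Theorem 3.** *Suppose Assumption 1 holds, and let $r=r(n,N)$.*

*a. The set $\Omega$ is $r$-connected.*

*b. A state belongs to $\Omega$ if and only if it has no improving move of size at most $r$.*

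**Theorem 4.** *Let $n\ge4$, $N\ge2$, $\alpha>0$, $\beta\ge2$, and $r=r(n,N)$. Each of the following occurs in some network with symmetric costs in $\{1,2\}$ and $\beta_i\equiv\beta$.*

*a. The set $\Omega$ is not $(r-1)$-connected.*

*b. Some state outside $\Omega$ has no improving move of size less than $r$.*

Proposition 1 alone gives a bound of $n-1$ in Theorem 3. Reaching $n-2$ requires handling states that have the whole fleet at one location. For these we prove an averaging inequality for $u-v$, which takes the place of convexity.

The networks in Theorem 4 have $r$ hubs, a feeder location whose customers sometimes drive to a hub, and a depot. A vehicle left at the feeder may be delivered to an empty hub at no cost. Each hub that the operator fills makes this less likely, which weakens the reason to keep that vehicle at the feeder. The decision becomes one of filling all hubs or none.

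When $N=1$, every function on $\mathcal X$ has an affine extension. Theorems 1–4 therefore give the following classification.

**Corollary 1.** *Fix $n$ and $N$. Each of the following holds in every network satisfying Assumption 1 if and only if $n\le3$ or $N=1$:*

*a. $v$ has a convex extension to $\Delta$;*

*b. $\Omega$ is 1-connected;*

*c. every state outside $\Omega$ has an improving single-vehicle move.*

In the networks used for Theorems 2 and 4, most requests are round trips. The next example has only one-way trips and equal repositioning costs, and it allows arbitrarily weak discounting.

**Example 1.** Let $N\ge2$ and $\alpha>0$. Divide $2N$ locations into sets $A$ and $B$ of size $N$, and let all repositioning costs be one. For $i\in A$ and $j\in B$, let $\lambda_{ij}=2$ and $\lambda_{ji}=1$. All other rates are zero, and $\beta_i\equiv3+(\alpha-\frac14)/N$. Then
$$\Omega=\{e_A,e_B\}.$$
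In state $e_B$ the operator does nothing. In every other state the operator repositions to $e_A$. So as soon as a customer takes one vehicle from $e_B$ to $A$, the operator moves all the remaining vehicles there as well.

## 6. Arbitrary No-Repositioning Sets

One might hope that $\Omega$ retains some weaker regularity, such as having few components or no holes. The next result rules this out for networks of unrestricted size.

**Theorem 5.** *Let $1\le m<\ell$, and let $\mathcal F$ be any nonempty family of $m$-element subsets of $\{1,\dots,\ell\}$. Let $\alpha>0$ and $\beta\ge2$. There is a network on these $\ell$ locations and fewer than $2^{\ell+1}$ auxiliary locations, with symmetric costs in $\{1,2\}$ and $\beta_i\equiv\beta$, such that*
$$\Omega=\{e_S+z:S\in\mathcal F\}.$$
*Here $z$ is a fixed zero–one vector supported on the auxiliary locations, and $N=m+\|z\|_1$.*

We start from a network in which the operator is indifferent between staying at $e_S+z$ and moving to one chosen member of $\mathcal F$. Rare requests at auxiliary locations then offer discounts on particular transfers. We show that positive request rates can make the expected discount linear in the distance to the chosen member, plus any sufficiently small function of $S$ that vanishes there. That function breaks the ties as desired.

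## 7. Rentals of Positive Duration

Now suppose that rentals last for independent exponential times with rate $\mu$. A vehicle rented at $i$ returns to $j$ with probability $\lambda_{ij}/\lambda_i$. As in BJLL, the state is $(x,\gamma)$, where $\gamma_i$ counts ongoing rentals from $i$. The operator may reposition after every request and every return. Let $v^\mu$ and $u^\mu$ be the optimal costs before and after repositioning.

**Proposition 2.** *As $\mu\to\infty$, we have $u^\mu(\cdot,0)\to u$ and $v^\mu(\cdot,0)\to v$. For each network constructed in Theorems 2, 4, and 5 and Example 1, the stated conclusion remains true at $\gamma=0$ for all sufficiently large $\mu$.*

## 8. Conclusion

In the queueing model with zero travel times and under Assumption 1, the structure found by BJLL is guaranteed precisely when there are at most three locations or a single vehicle. In larger systems, connectedness and the local test require moves of $\min\{N,n-2\}$ vehicles in the worst case. An algorithm that skips optimization after checking only small transfers can therefore err even when it knows the exact value function.

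Our positive results are proved only for instantaneous rentals. We have not determined whether the region is always connected for three locations with positive rental durations. Models in which repositioning takes time are also outside our analysis.

---

# Electronic Companion

## EC.1. Preliminaries

The function $C$ is convex and subadditive, and some optimal flow sends inventory directly from net senders to net receivers (BJLL, Lemmas EC.1 and EC.2). Between integer states this flow can be chosen integral, because it solves a transportation problem. We call such a flow a *direct plan*.

Subadditivity and (1) give
$$v(x)\le C(y-x)+v(y)\qquad\text{for all }x,y.\tag{EC.1}$$
Also $v\le u$. If $y$ is an optimal target for $x$, then (EC.1) gives $u(y)\le v(y)$, so $y\in\Omega$.

Define
$$D_{ij}(y)=\beta_i\mathbb 1\{y_i=0\}+v(T_{ij}y)-v(y),\qquad R(y)=\sum_{i,j}\lambda_{ij}D_{ij}(y)-\alpha v(y).\tag{EC.2}$$
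By (2), $R=(\alpha+\Lambda)(u-v)$. Hence $R\ge0$ and $\Omega=\{R=0\}$.

## EC.2. Proof of Theorem 1

Let $\mathcal P$ be the set of convex functions on $\Delta$ that are affine on every cell. Suppose $w\in\mathcal P$ satisfies (EC.1) on $\Delta$. We show that one step of value iteration preserves these properties.

*The request step.* Fix $i,j$ and let $f(y)=\beta_i(1-y_i)^++w(T_{ij}y)$. If $i=j$, then clearly $f\in\mathcal P$. Suppose $i\ne j$. By (EC.1), $w$ increases in direction $e_j-e_i$ at rate at most $c_{ji}\le\beta_i$. Therefore, as in the reformulations of He et al. (2020) and BJLL,
$$f(y)=\min_{0\le s\le\min\{y_i,1\}}\big\{\beta_i(1-s)+w(y+s(e_j-e_i))\big\}.$$
This partial minimization shows that $f$ is convex.

A cell in $\{y_i\ge1\}$ is translated by $T_{ij}$ onto another cell. On a cell in $\{y_i\le1\}$, the map $T_{ij}$ is affine, sets $y_i$ to zero, and preserves the third coordinate if there is one. Its image again lies in a cell. Thus $f\in\mathcal P$. It follows that the function $u_w$, obtained by using $w$ on the right side of (2), belongs to $\mathcal P$.

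*The repositioning step.* On the affine hull of $\Delta$, define
$$w^+(x)=\min_{y\in\Delta}\{C(y-x)+u_w(y)\}.$$
This function is convex and polyhedral, and it satisfies (EC.1). Each maximal region on which it is affine has the form $\arg\min(w^+-g)$ for a linear function $g$. Substituting $z=y-x$ gives
$$\arg\min(w^+-g)=\{y-z:\ y\in\arg\min(u_w-g),\ z\in\arg\min(C+g)\}.$$

The set $\arg\min(u_w-g)$ is a convex union of cells. Since $C+g$ is bounded below, every reduced cost $c_{ij}+g(e_j-e_i)$ is nonnegative. The set $\arg\min(C+g)$ is the cone generated by the vectors $e_j-e_i$ of zero reduced cost.

In both sets, every nonempty face contains an integer point, and every edge is parallel to some $e_j-e_i$. Faces of a Minkowski sum are sums of faces, so $\arg\min(w^+-g)$ has the same two properties. For $n=2$, its endpoints are therefore integral. For $n=3$, each of its edges lies on a line where one coordinate equals an integer. In either case $w^+$ is affine on every cell.

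*Conclusion.* Value iteration from $w=0$ converges uniformly, so $\bar u,\bar v\in\mathcal P$. For $n\le3$, a direct plan has a single sender or a single receiver. Hence $C$ is linear on each orthant of its domain.

For integer $x$, the function $y\mapsto C(y-x)+\bar u(y)$ is thus affine on cells and has an integer minimizer. The restrictions of $\bar u,\bar v$ to $\mathcal X$ solve (1)–(2), so they equal $u,v$. Finally, $\bar u-\bar v$ is nonnegative and affine on cells. Its zero set is the union of the cells at whose vertices it vanishes. $\square$

## EC.3. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** (a) We have seen that $y\in\Omega$. Suppose $y_j>\max\{x_j,1\}$. A direct plan sends a vehicle from some $i$ to $j$. Canceling that transfer saves $c_{ij}$ and leads to $y'=y-e_j+e_i$. Every location occupied in $y$ is occupied in $y'$.

Compare the terms of (2) at $y'$ and $y$. If a request is served in both states or lost in both, the next states still differ by $e_j-e_i$. By (EC.1), the term at $y'$ exceeds the term at $y$ by at most $c_{ij}$.

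The only other possibility is a request from $i$ to some $l$ that is served in $y'$ and lost in $y$. In that case,
$$v(T_{il}y')=v(y-e_j+e_l)\le c_{lj}+v(y)\le\beta_i+v(y).$$
Thus $u(y')\le u(y)+\rho c_{ij}<u(y)+c_{ij}$, contradicting the optimality of $y$. If $x$ has no empty location, we obtain $y\le x$ and hence $y=x$.

(b) Execute a direct plan from $x$ to an optimal target $y$ one vehicle at a time. Let $z$ be the first state reached in $\Omega$. Then
$$C(z-x)+u(z)\le C(z-x)+C(y-z)+u(y)=v(x),$$
so $z$ is an optimal target. Its predecessor is outside $\Omega$. $\square$

Call $Ne_i$ a *corner*. To study a corner, relabel it as $Ne_n$. Suppose $n\ge3$ and $N\ge n-1$. Put $M=\{1,\dots,n-1\}$ and
$$y^S=e_S+(N-|S|)e_n\qquad(S\subseteq M).$$
We abbreviate $y^{\{j\}}$ to $y^j$.

**Lemma EC.1.** *Suppose Assumption 1 holds and*
$$v(y^S)=v(y^M)+\sum_{j\in M\setminus S}c_{nj}\qquad\text{for every nonempty }S\subseteq M.\tag{EC.3}$$
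*Then the following inequality holds with $f=R$:*
$$\sum_{j\in M}f(y^j)\le(n-2)f(y^\emptyset)+f(y^M).\tag{EC.4}$$

**Proof.** By (EC.2), it suffices to prove (EC.4) for $f=-v$ and for every $f=D_{il}$. From (EC.3) and (EC.1),
$$\sum_{j\in M}v(y^j)=(n-2)\Big[v(y^M)+\sum_{j\in M}c_{nj}\Big]+v(y^M)\ge(n-2)v(y^\emptyset)+v(y^M).$$
This settles $f=-v$.

If a request $(i,l)$ is served at both $y^j$ and $y^M$, then
$$v(T_{il}y^j)-v(T_{il}y^M)\le C(y^M-y^j)=v(y^j)-v(y^M).$$
Consequently,
$$D_{il}(y^j)\le D_{il}(y^M).\tag{EC.5}$$
There are three types of request.

*Case 1: $i\in M$.* The function $D_{il}$ equals $\beta_i$ at $y^\emptyset$ and at the $n-2$ states $y^j$ with $j\ne i$. Apply (EC.5) to the remaining state $y^i$.

*Case 2: $i=n$ and $l\in M$.* Location $n$ is occupied in every $y^j$. For $j\ne l$, we have $T_{nl}y^j=y^{\{j,l\}}$, so $D_{nl}(y^j)=-c_{nl}$. By (EC.1), $D_{nl}(y^\emptyset)\ge-c_{nl}$. It remains to show $D_{nl}(y^l)\le D_{nl}(y^M)$. If $N\ge n$, this is (EC.5). If $N=n-1$, the request is lost at $y^M$, and
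$$D_{nl}(y^l)\le c_{ln}\le\beta_n=D_{nl}(y^M).$$

*Case 3: $i=l=n$.* The function $D_{nn}$ vanishes at $y^\emptyset$ and at every $y^j$, and it is nonnegative at $y^M$. $\square$

**Proof of Theorem 3.** For $n=2$, both parts follow from Proposition 1(a). If $N\le n-2$, every move has size at most $r=N$. We may therefore assume $n\ge3$, $N\ge n-1$, and $r=n-2$.

(a) We first show that the noncorner states of $\Omega$ lie in one $r$-connected component.

- If $N\ge n$, the states without an empty location form a nonempty 1-connected subset of $\Omega$. A noncorner has at most $n-2$ empty locations, so it is within $n-2$ vehicle moves of this subset.
- If $N=n-1$, Proposition 1(a) applied to a zero–one state yields a zero–one state $z\in\Omega$. It has just one empty location. Every noncorner shares an occupied location with $z$, so it is within $N-1=n-2$ vehicle moves of $z$.

Now let $y^\emptyset\in\Omega$ be a corner. It suffices to find $S$ with $1\le|S|\le n-2$ and $y^S\in\Omega$, since such a state is a noncorner within $r$ vehicle moves of $y^\emptyset$.

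Suppose there is no such $S$. By Proposition 1(a), for $1\le|S|\le n-2$, an optimal target for $y^S$ has the form $y^{S'}$ with $|S'|\ge|S|$. It lies in $\Omega$, so $S'=M$. Thus (EC.3) holds and $R(y^M)=R(y^\emptyset)=0$. Lemma EC.1 and $R\ge0$ give $R(y^j)=0$ for every $j$, a contradiction.

(b) A state in $\Omega$ has no improving move. Let $x\notin\Omega$ have optimal target $y$. The move to $y$ is improving. By Proposition 1(a), its size is at most $n-2$ unless, after relabeling, $x=y^\emptyset$ and $y=y^M$.

In that case, for every $S\subseteq M$,
$$v(y^\emptyset)\le\sum_{j\in S}c_{nj}+v(y^S)\le\sum_{j\in M}c_{nj}+v(y^M)=v(y^\emptyset).$$
Equality holds throughout, which gives (EC.3). Since $R(y^M)=0<R(y^\emptyset)$, Lemma EC.1 provides $j$ with $R(y^j)<R(y^\emptyset)$. Hence
$$c_{nj}+u(y^j)=v(y^\emptyset)+\frac{R(y^j)}{\alpha+\Lambda}<u(y^\emptyset).$$
This is an improving move of size one. $\square$

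## EC.4. Networks with Rare One-Way Trips

Fix the costs, $\alpha>0$, and a common penalty $\beta\ge c_{\max}$. Choose numbers $\kappa_i\ge0$, not all zero, together with real numbers $\eta_i$ and numbers $a_{ij}\ge0$ for $i\ne j$. Whenever $\kappa_i=0$, we require $\eta_i=0$ and $a_{ij}=0$ for all $j$. In the constructions below, unspecified values of $\kappa,\eta,a$ are zero.

For $\varepsilon>0$, set $\lambda_{ij}=\alpha\varepsilon a_{ij}$ for $i\ne j$, and choose $\lambda_{ii}$ so that
$$\lambda_i=\alpha(\kappa_i+\varepsilon\eta_i)/\beta .$$
All rates are nonnegative for small $\varepsilon$. Define
$$F_0(y)=\sum_i\kappa_i\mathbb 1\{y_i=0\},\qquad v_0(x)=\min_{y\in\mathcal X}\{C(y-x)+F_0(y)\},$$
and let $Y_0(x)$ be the set of minimizers. Finally, put
$$\Phi(x,y)=C(y-x)+F_0(y)-F_0(x),$$
$$h(y)=\sum_i\eta_i\mathbb 1\{y_i=0\}+\sum_{i\ne j}a_{ij}\big[v_0(T_{ij}y)-v_0(y)\big].$$

**Lemma EC.2.** *For all sufficiently small $\varepsilon$ and all states $x,y$, the following hold.*

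*a. If $\Phi(x,y)<0$, or if $\Phi(x,y)=0$ and $h(y)<h(x)$, then $x\notin\Omega$.*

*b. If $\Phi(x,y)>0$, or if $\Phi(x,y)=0$ and $h(y)>h(x)$, then $C(y-x)+u(y)>u(x)$.*

*c. $v(x)=v_0(x)+\varepsilon\min_{y\in Y_0(x)}h(y)+O(\varepsilon^2)$.*

**Proof.** Let $F=v+R/\alpha$. Then $F\ge v$, with equality exactly on $\Omega$. Since optimal targets lie in $\Omega$, (EC.1) gives
$$v(x)=\min_y\{C(y-x)+F(y)\}.\tag{EC.6}$$
By (EC.2),
$$F(y)=\sum_i(\kappa_i+\varepsilon\eta_i)\mathbb 1\{y_i=0\}+\varepsilon\sum_{i\ne j}a_{ij}\big[v(T_{ij}y)-v(y)\big].$$
Each difference in brackets has absolute value at most $c_{\max}$. Thus $F=F_0+O(\varepsilon)$, and (EC.6) yields $v=v_0+O(\varepsilon)$. Substituting back gives
$$F=F_0+\varepsilon h+O(\varepsilon^2).$$

Because $\mathcal X$ is finite, (c) follows from (EC.6). In (a), we obtain $F(x)>C(y-x)+F(y)\ge v(x)$, so $x\notin\Omega$. In (b), we obtain $C(y-x)+F(y)>F(x)$. Combining this with (EC.1) and the identity $u=\rho v+(1-\rho)F$ proves the claim. $\square$

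We say that $x$ is *strictly in* $\Omega$ if $C(y-x)+u(y)>u(x)$ for every $y\ne x$.

### EC.4.1. Proof of Theorem 2

Let the costs within the pairs $\{1,2\}$ and $\{3,4\}$ be one, and let all other costs be three. Set
$$(\kappa_1,\kappa_2,\kappa_3)=(1,2,1),\qquad\eta_2=\eta_3=1,\qquad a_{13}=a_{23}=1.$$

Canceling a transfer of cost three raises $F_0$ by at most two. The problem defining $v_0$ therefore uses only transfers within the two pairs. Inspecting each pair shows that $v_0(y)=F_0(y)$ whenever $y_1,y_2\le1$. For $y_1,y_2,y_3\in\{0,1\}$, it follows that
$$h(y)=(1-y_2)+(1-y_3)+y_1y_3+y_2(1+y_3)=2+y_3(y_1+y_2-1).$$

Consider $x^s=se_1+(N-s)e_4$ for $s=0,1,2$. Keeping location 3 empty is tied with moving one vehicle there from location 4, whenever one is available. The remaining calculations are as follows.

| $s$ | $v_0(x^s)$ | $(y_1,y_2)$ for $y\in Y_0(x^s)$ | $\min_{Y_0(x^s)}h$ |
|---|---|---|---|
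| 0 | 4 | $(0,0)$ | 1 |
| 1 | 3 | $(1,0)$ or $(0,1)$ | 2 |
| 2 | 2 | $(1,1)$ | 2 |

By Lemma EC.2(c),
$$v(x^0)+v(x^2)-2v(x^1)=-\varepsilon+O(\varepsilon^2),$$
which is negative for small $\varepsilon$. $\square$

### EC.4.2. Proof of Theorem 4

Here $2\le r\le\min\{N,n-2\}$. Locations $1,\dots,r$ are hubs, location $f=r+1$ is the feeder, and the remaining locations, including $n$, are depots. Costs between the feeder and a hub are one. All other costs are two.

Set $\kappa_f=1$. For each hub $j$, set $\kappa_j=2$, $\eta_j=\eta$, and $a_{fj}=1$. If $k(y)$ counts the empty hubs, then
$$F_0(y)=2k(y)+\mathbb 1\{y_f=0\}.$$

Suppose $x_f\le1$ and consider a direct plan from $x$ to $y$. Each arrival at a hub costs two unless it comes from the feeder. That exception costs one, occurs at most once, and empties the feeder. Each arrival at the feeder costs at least one. Hence $C(y-x)\ge F_0(x)-F_0(y)$. Thus $\Phi(x,y)\ge0$ for all $y$, and $v_0(x)=F_0(x)$.

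If $y_f=1$, a trip from the feeder changes $v_0$ by $-1$ when its destination is empty and by $+1$ otherwise. Therefore
$$h(y)=\begin{cases}\eta\,k(y)&\text{if }y_f=0,\\ r-(2-\eta)\,k(y)&\text{if }y_f=1.\end{cases}\tag{EC.7}$$

Define
$$x^*=e_f+(N-1)e_n,\qquad x^\circ=e_{\{1,\dots,r\}}+(N-r)e_n.$$
We record three facts.

1. From any $x$ with $x_f\le1$, we can fill all empty hubs, using the feeder's vehicle if there is one and spare vehicles for the rest. There are enough vehicles because $N\ge r$. If $k(x)\ge1$, this costs $2k(x)-x_f$ and reaches a state $y$ with $\Phi(x,y)=0$ and $h(y)=0$.
2. If $y\ne x^*$ and $\Phi(x^*,y)=0$, then $y_f\le1$ and $(k(y),y_f)\ne(r,1)$. Indeed, $y_f\ge2$ requires a transfer to the feeder that does not reduce $F_0$. If $(k(y),y_f)=(r,1)$, then $F_0(y)=F_0(x^*)$ while the move has positive cost.
3. The state $x^\circ$ is strictly in $\Omega$. We have $F_0(x^\circ)=1$, and every nonzero move either costs at least two or empties a hub. Thus $\Phi(x^\circ,y)>0$ for $y\ne x^\circ$.

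(a) Take $\eta=1-1/r$. For $y_f=1$, (EC.7) becomes $h=r-k-k/r$. Among states with $y_f\le1$, the function $h$ equals $-1$ when $(k,y_f)=(r,1)$ and is nonnegative otherwise. It is strictly positive when $1\le k\le r-1$.

By Fact 2 and Lemma EC.2(b), $x^*$ is strictly in $\Omega$. Now let $1\le k(x)\le r-1$. If $x_f\le1$, Fact 1 and Lemma EC.2(a) show that $x\notin\Omega$. If $x_f\ge2$, a transfer from the feeder to an empty hub has $\Phi=-1$, so again $x\notin\Omega$.

Every state in $\Omega$ therefore has $k=0$ or $k=r$, and both values occur. A move between the two classes has size at least $r$.

(b) Take $\eta=1+1/(2r)$. Then $h(x^*)=1/2$, so Fact 1 gives $x^*\notin\Omega$. A nonzero move of size less than $r$ reaches a state $y$ with $k(y)\ge1$. Either $\Phi(x^*,y)>0$, or $\Phi(x^*,y)=0$ and Fact 2 with (EC.7) gives $h(y)\ge1$. By Lemma EC.2(b), every such move is strictly worse than staying. $\square$

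### EC.4.3. Proof of Theorem 5

For finite sets $A$ and $P$, let $\phi_A(P)=\mathbb 1\{A\cap P\ne\emptyset\}$.

**Lemma EC.3.** *Let $O$ and $H$ be nonempty finite sets. Suppose $G(P,Q)$, defined for $P\subseteq O$ and $Q\subseteq H$, vanishes when either argument is empty. There are $\delta>0$ and positive numbers $a_{AB}$, indexed by nonempty $A\subseteq O$ and nonempty $B\subseteq H$, such that*
$$\sum_{A,B}a_{AB}\,\phi_A(P)\phi_B(Q)=\sqrt{|P||Q|}+\delta G(P,Q)\qquad\text{for all }P,Q.$$

**Proof.** The functions $P\mapsto\mathbb 1\{P\subseteq U\}$, for $U\subseteq O$, form a triangular basis of the functions on subsets of $O$. Since $1-\phi_A(P)=\mathbb 1\{P\subseteq O\setminus A\}$, the $\phi_A$ with $A\ne\emptyset$ form a basis of the functions vanishing at $\emptyset$. The same holds for $H$. Hence $G=\sum_{A,B}b_{AB}\phi_A\phi_B$ for some real coefficients $b_{AB}$.

For nonempty $A\subseteq O$, define the positive finite number
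$$\omega_A=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s})^{|A|}e^{-s(|O|-|A|)}s^{-3/2}\,ds.$$
The first two factors in the integrand give the probability of selecting $A$ when elements are included independently with probability $1-e^{-s}$. The standard integral representation of the square root gives
$$\sum_A\omega_A\phi_A(P)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s|P|})s^{-3/2}\,ds=\sqrt{|P|}.$$
Define $\omega'_B$ in the same way for $H$. Then $a_{AB}=\omega_A\omega'_B+\delta b_{AB}$ has the required properties for small $\delta$. $\square$

*The network.* Choose $H\in\mathcal F$, and let $O=\{1,\dots,\ell\}\setminus H$. For an $m$-element set $S$, put $k(S)=|S\setminus H|=|H\setminus S|$ and
$$g(S)=\begin{cases}k(S)&\text{if }S\in\mathcal F,\\-1&\text{otherwise.}\end{cases}$$
Set $G(S\setminus H,H\setminus S)=g(S)$, and set $G(P,Q)=0$ when $|P|\ne|Q|$. Since $g(H)=0$, Lemma EC.3 applies and gives
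$$\sum_{A,B}a_{AB}\,\phi_A(S\setminus H)\phi_B(H\setminus S)=k(S)+\delta g(S).\tag{EC.8}$$

For each pair $(A,B)$, add an *origin* $t$ and a *destination* $t'$, with $a_{tt'}=a_{AB}$. The following costs equal one in both directions:

- between $t$ and $t'$;
- between $t$ and each location of $A$;
- between $t'$ and each location of $B$.

All other costs equal two, so the triangle inequality holds. Let $\kappa$ equal $8$ at origins, $5$ on $H$, $3$ on $O$, and $0$ at destinations. Let $\eta_i=1$ on $H$. The vector $z$ places one vehicle at each origin. Write $x^S=e_S+z$. We have added $2(2^{\ell-m}-1)(2^m-1)<2^{\ell+1}$ locations.

*Step 1: Every state $y$ not of the form $x^S$ has a move with $\Phi<0$.* If an origin is empty, fill it with a vehicle that is not the sole occupant of an origin. This has $\Phi\le2+5-8<0$.

Otherwise, fewer than $m$ of the original locations are occupied. Some vehicle then shares its location or sits at a destination. Moving it to an empty original location has $\Phi\le2-3<0$.

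Such a state $y$ lies outside $\Omega$ by Lemma EC.2(a). By subadditivity of $C$, it also belongs to no set $Y_0(x)$.

*Step 2: Computing $v_0$.* We have $F_0(x^S)=3|O|+2k(S)$. Writing $d=|S\setminus S'|$, we get
$$\Phi(x^S,x^{S'})=2\big[d+k(S')-k(S)\big]\ge0.\tag{EC.9}$$
With Step 1, this gives $v_0(x^S)=F_0(x^S)$.

Now fix $(A,B)$ and its locations $t,t'$. A direct plan from $T_{tt'}x^S$ to $x^{S'}$ matches the senders $(S\setminus S')\cup\{t'\}$ to the receivers $(S'\setminus S)\cup\{t\}$.

- If it matches $t'$ to $t$, it costs $2d+1$.
- Otherwise it costs $2(d-1)+c_{it}+c_{t'j}$ for some $i\in S\setminus S'$ and $j\in S'\setminus S$. This is $2d$ if $i\in A$ and $j\in B$, and at least $2d+1$ otherwise.

Since $k(S')\ge k(S)-d$, we obtain the lower bound in
$$v_0(T_{tt'}x^S)-v_0(x^S)=1-\phi_A(S\setminus H)\phi_B(H\setminus S).$$
The bound is attained by exchanging some $i\in A\cap S$ for some $j\in B\setminus S$ when both exist, and by $S'=S$ otherwise. Using (EC.8), we conclude that
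$$h(x^S)=k(S)+\sum_{A,B}a_{AB}-\big[k(S)+\delta g(S)\big]=\sum_{A,B}a_{AB}-\delta g(S).$$

*Step 3: Identifying $\Omega$.* If $S\notin\mathcal F$, then $\Phi(x^S,x^H)=0$ and $h(x^H)<h(x^S)$. Hence $x^S\notin\Omega$.

Let $S\in\mathcal F$ and $y\ne x^S$. By Step 2, $\Phi(x^S,y)\ge0$. If equality holds, then $y\in Y_0(x^S)$, so $y=x^{S'}$ for some $S'$. By (EC.9), $k(S')<k(S)$. Therefore
$$g(S')\le k(S')<k(S)=g(S),$$
and $h(y)>h(x^S)$. Lemma EC.2(b) shows that $x^S$ is strictly in $\Omega$. $\square$

## EC.5. Other Proofs

**Verification of Example 1.** Let $\beta$ be the common penalty. For a state $y$, let $k$ count the empty locations of $A$, let $q$ count the occupied locations of $B$, and let $s$ count the locations of $A$ with exactly one vehicle. After one vehicle per occupied location is set aside, $k-q$ vehicles remain. Thus $q\le k$ and $N-s\le2k-q$.

For any function $w$, let $R_w$ be (EC.2) with $w$ in place of $v$. Put $w_0=(\beta+2)N^2/\alpha$. For $\tilde w=w_0+k$, direct calculation gives
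$$\begin{aligned}R_{\tilde w}(y)&=\beta N(2k-q)-2N(N-s)-qk-\alpha k\\&\ge k\big[(\beta-2)N-\alpha-q\big]=k\big(N-q-\tfrac14\big).\end{aligned}$$
Equality holds at $e_A$ and $e_B$. Hence $R_{\tilde w}$ is $0$ at $e_A$, is $-N/4$ at $e_B$, and is at least $3/4$ elsewhere.

Let $\theta=N/[4(N^2+\alpha)]\le1/8$ and $w=\tilde w-\theta\mathbb 1\{y=e_B\}$. Requests move the system out of $e_B$ at total rate $N^2$, so $R_w(e_B)=0$. They move any other state into $e_B$ at rate at most two, and they cannot move $e_A$ there. Consequently $R_w(e_A)=0$, and $R_w\ge1/2$ outside $\{e_A,e_B\}$.

Since $C(e_A-x)=k(x)\le N$ and $\theta<1$,
$$w(x)=\min_{y\in\{e_A,e_B\}}\{C(y-x)+w(y)\}.$$
The unique minimizer is $e_B$ when $x=e_B$, and $e_A$ otherwise. In particular, $w$ satisfies (EC.1). It follows that $w$ and $w+R_w/(\alpha+\Lambda)$ solve (1)–(2), with the same unique minimizers. Thus $\Omega=\{e_A,e_B\}$, and both states are strictly in $\Omega$. $\square$

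**Proof of Proposition 2.** We restrict $\gamma$ to locations with $\lambda_i>0$ and write $p_{ij}=\lambda_{ij}/\lambda_i$ and $\sigma_i=\min\{y_i,1\}$. The optimality equations are
$$v^\mu(x,\gamma)=\min_y\{C(y-x)+u^\mu(y,\gamma)\},$$
where $y$ has the same total as $x$, and
$$\begin{aligned}(\alpha+\Lambda+\mu\|\gamma\|_1)\,u^\mu(y,\gamma)={}&\sum_i\lambda_i\big[\beta_i(1-\sigma_i)+v^\mu(y-\sigma_ie_i,\gamma+\sigma_ie_i)\big]\\&+\mu\sum_{i,j}\gamma_ip_{ij}\,v^\mu(y+e_j,\gamma-e_i).\end{aligned}$$

All values lie between zero and $\sum_i\lambda_i\beta_i/\alpha$, and the state space is finite. Let $(u^\infty,v^\infty)$ be any subsequential limit as $\mu\to\infty$. Dividing the second equation by $\mu$ at $\gamma=e_i$ gives
$$u^\infty(y,e_i)=\sum_jp_{ij}\,v^\infty(y+e_j,0).$$
The right side satisfies (EC.1) as a function of $y$, so $v^\infty(y,e_i)=u^\infty(y,e_i)$. Substituting this into the equations at $\gamma=0$ yields (1)–(2). Uniqueness of their solution proves convergence.

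Each conclusion in Theorems 2, 4, and 5 and Example 1 follows from finitely many strict inequalities in $u$ or $v$. In particular, every state claimed to lie in $\Omega$ was shown to be strictly in $\Omega$. These inequalities persist for all sufficiently large $\mu$. $\square$
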